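# A short proof of the common-descent theorem for the multiple-gradient descent algorithm (MGDA)

Claude

*Autonomous unpublished manuscript*

*Une démonstration courte du théorème de descente commune pour l'algorithme MGDA*

**Abstract.** Let $J_1,\dots,J_n$ be $C^1$ criteria on an open subset of $\mathbb R^N$, and let $\omega$ be the element of least norm in the convex hull of their positively scaled gradients at a point. Désidéri's theorem states that either $\omega=0$ and the point is Pareto-stationary, or $-\omega$ is a descent direction for every criterion. It adds that all the scaled directional derivatives are equal when $\omega$ has strictly positive coefficients. We read both assertions off one quadratic inequality, which saves one step over the shortest proof known to us. We also prove that every accumulation point of the MGDA is Pareto-stationary, provided the initial level set is compact and the ratios of the scaling factors satisfy a local boundedness condition. Neither hypothesis can be dropped.

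**Résumé.** Pour des critères de classe $C^1$ sur un ouvert de $\mathbb R^N$, nous déduisons le théorème de descente commune de Désidéri, cas d'égalité compris, d'une seule inégalité quadratique. Nous montrons aussi que toute valeur d'adhérence des itérés de MGDA est Pareto-stationnaire, si l'ensemble de niveau initial est compact et si les rapports des facteurs d'échelle vérifient une condition de majoration locale.

## Version française abrégée

Soit $\omega=\sum_j\alpha_ju_j$ l'élément de norme minimale de l'enveloppe convexe des gradients normalisés $u_j$. Pour $t\geqslant-\alpha_i$, le vecteur $\omega+tu_i$ est une combinaison des $u_j$ à coefficients positifs ou nuls, de somme $1+t$. Sa norme vaut donc au moins $(1+t)\|\omega\|$. Les petites valeurs positives de $t$ donnent $(u_i,\omega)\geqslant\|\omega\|^2$. Si $\alpha_i>0$, les petites valeurs négatives donnent l'inégalité opposée. Le Théorème 2.1 en résulte. Le Théorème 2.2 traite la convergence sous les hypothèses (H1) et (H2), par l'argument classique de continuité uniforme des gradients.

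## 1. Introduction: Pareto-stationarity

Let $\Omega\subset\mathbb R^N$ be open, and let $J_1,\dots,J_n\in C^1(\Omega)$ be criteria to be minimized together. No relation between $n$ and $N$ is assumed. We write $(\cdot,\cdot)$ for the Euclidean scalar product. A point is *Pareto-optimal* if no other point lowers one criterion without raising another.

**Definition 1.1** (*Pareto-stationarity*). A point $Y^0\in\Omega$ is Pareto-stationary if $0$ lies in the convex hull of $\nabla J_1(Y^0),\dots,\nabla J_n(Y^0)$.

**Lemma 1.2.** *Every Pareto-optimal point of $\Omega$ is Pareto-stationary.*

In [4] this lemma is proved by a case analysis on the rank of the gradients. We shall not use it, and will recover it from Theorem 2.1.

Fix $Y^0\in\Omega$ and scaling factors $S_i>0$. Put $u_i=\nabla J_i(Y^0)/S_i$ and

$$\bar{\mathsf U}=\Big\{\sum_{i=1}^n\alpha_iu_i\ \Big|\ \alpha_i\geqslant0\ (\forall i),\ \sum_{i=1}^n\alpha_i=1\Big\}.$$

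As in [4], $\mathsf U$ denotes the set of elements that admit such a representation with every $\alpha_i>0$.

The main result of Désidéri [4, Theorem 2.2] describes the element of least norm in $\bar{\mathsf U}$. The resulting descent direction appears earlier in Mukai [9] and Fliege–Svaiter [5], and the underlying nearest-point problem was studied by Wolfe [12]. The proof in [4] uses one variation for uniqueness, a second for descent, and a Lagrange multiplier for the equality case. Recent accounts obtain descent by quoting the variational inequality for projection onto a convex set [2, Lemma 1], [8, Proposition 2].

We prove the whole theorem from a single variation, without quoting a projection, separation or multiplier theorem. The ingredients are classical, and Remark 1 says exactly what is saved. We then prove the convergence statement [4, Theorem 2.3] under a compactness hypothesis and a condition on the scaling factors. These cover the coercive setting of [4] and all the scalings listed there. For unrestricted scalings the convergence statement is false (Remark 4).

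## 2. Main results

Since $\bar{\mathsf U}$ is compact, it contains an element $\omega=\sum_i\alpha_iu_i$ of least norm.

**Theorem 2.1** (Désidéri). *Let the criteria be $C^1$ on the open set $\Omega$, let $Y^0\in\Omega$, and let the $S_i>0$ be arbitrary. The element $\omega$ is unique, and*

$$(u,\omega)\geqslant\|\omega\|^2\quad\text{for all }u\in\bar{\mathsf U},\qquad\text{with equality for all such }u\text{ if }\omega\in\mathsf U.\tag{1}$$

*Moreover:*

(i) *if $\omega=0$, then $Y^0$ is Pareto-stationary;*

(ii) *if $\omega\neq0$, then $-\omega$ is a descent direction at $Y^0$ for every criterion.*

**Proof.** For $t\geqslant-\alpha_i$, the vector $\omega+tu_i$ is a combination of $u_1,\dots,u_n$ with nonnegative coefficients of sum $1+t$. It therefore lies in $(1+t)\bar{\mathsf U}$, so

$$0\leqslant\|\omega+tu_i\|^2-(1+t)^2\|\omega\|^2=2t\big[(u_i,\omega)-\|\omega\|^2\big]+t^2\big[\|u_i\|^2-\|\omega\|^2\big].$$

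Small $t>0$ gives $(u_i,\omega)\geqslant\|\omega\|^2$. If $\alpha_i>0$, small $t<0$ gives the reverse inequality. By linearity in $u$, this proves (1).

The rest follows at once. Any minimizer $\omega'$ satisfies $\|\omega'-\omega\|^2=2\|\omega\|^2-2(\omega',\omega)\leqslant0$. If $\omega=0$, then $\sum_i(\alpha_i/S_i)\nabla J_i(Y^0)=0$, and division by $\sum_i\alpha_i/S_i$ gives (i). If $\omega\ne0$, the derivative of $J_i$ along $-\omega$ is $-S_i(u_i,\omega)\leqslant-S_i\|\omega\|^2<0$. □

**Proof of Lemma 1.2.** If $Y^0$ is not Pareto-stationary, then $\omega\neq0$, and $Y^0-t\omega$ lowers every criterion for small $t>0$. □

We turn to the MGDA of [4]. Starting from $Y^0$, iteration $k$ is as follows.

(i) Choose factors $S_i^k>0$, and find the element $\omega^k=\sum_i\alpha_i^k\,\nabla J_i(Y^k)/S_i^k$ of least norm in the convex hull of the scaled gradients. Stop if $\omega^k=0$.

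(ii) Let $h_k$ be the largest $h>0$ such that every function $t\mapsto J_i(Y^k-t\omega^k)$ is defined and decreasing on $[0,h]$.

(iii) Put $Y^{k+1}=Y^k-h_k\omega^k$.

We make two hypotheses.

**(H1)** The level set $L=\{Y\in\Omega\mid J_i(Y)\leqslant J_i(Y^0)\ (\forall i)\}$ is compact.

**(H2)** The ratios $S_i^k/S_j^k$ are bounded along every subsequence of iterates that converges to a point of $\Omega$ where no gradient $\nabla J_l$ vanishes.

Hypothesis (H1) holds if $\Omega=\mathbb R^N$ and at least one criterion tends to $+\infty$ at infinity. The convergence proof in [4] assumes this of all the criteria. Hypothesis (H2) is automatic for fixed scaling factors.

Under (H1) the step $h_k$ exists. The admissible values of $h$ form a nonempty interval, by Theorem 2.1(ii) and continuity of the gradients. The corresponding segments lie in the compact set $L$, so this interval is bounded and, by continuity of the criteria, contains its supremum.

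**Theorem 2.2.** *Let the criteria be $C^1$ on the open set $\Omega$, and assume (H1) and (H2). If the MGDA generates an infinite sequence $\{Y^k\}$, then this sequence has accumulation points, and all of them are Pareto-stationary.*

**Proof.** Multiplying $S_1^k,\dots,S_n^k$ by a common positive number does not change $Y^{k+1}$, so we may assume $\min_iS_i^k=1$. With $d^k=\omega^k/\|\omega^k\|$, inequality (1) gives

$$\big(\nabla J_i(Y^k),d^k\big)\geqslant\|\omega^k\|\qquad(\forall i).$$

Fix $\varepsilon>0$. By uniform continuity on a compact neighborhood of $L$, there is $r>0$ such that $Z\in\Omega$ and $\|\nabla J_i(Z)-\nabla J_i(Y)\|\leqslant\varepsilon$ for all $i$, whenever $Y\in L$ and $\|Z-Y\|\leqslant r$. If $\|\omega^k\|\geqslant2\varepsilon$, then

$$\big(\nabla J_i(Y^k-sd^k),d^k\big)\geqslant\varepsilon\qquad(0\leqslant s\leqslant r,\ \forall i).$$

The step then has length at least $r$, and it lowers $J_1$ by at least $\varepsilon r$. This can happen only finitely often, because $J_1(Y^k)$ decreases and $J_1$ is bounded on $L$. Hence $\omega^k\to0$.

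Accumulation points exist by (H1). Let $Y^\star$ be one. If some gradient vanishes at $Y^\star$, it is Pareto-stationary. Otherwise (H2) provides a subsequence along which $Y^k\to Y^\star$, $S_i^k\to S_i^\star\in[1,\infty)$ and $\alpha_i^k\to\alpha_i^\star$. In the limit, $\sum_i\alpha_i^\star\nabla J_i(Y^\star)/S_i^\star=0$ with $\alpha_i^\star\geqslant0$ and $\sum_i\alpha_i^\star=1$, and Theorem 2.1(i) applies. □

**Remark 1.** The shortest earlier proof of (1) known to us has two steps. One first varies $\omega$ along the segment towards $u_i$, which proves the projection inequality. One then obtains the equality case from the averaging identity

$$\sum_i\alpha_i\big[(u_i,\omega)-\|\omega\|^2\big]=0.$$

Proofs that use multipliers, or that transfer weight between two gradients, need the same averaging to identify the common value of the scalar products. Our proof dispenses with this second step, because its one inequality holds on both sides of $t=0$ when $\alpha_i>0$. The gain is modest, since the standard proof is already short.

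The devices themselves are not new. After division by $1+t$, positive values of $t$ give the usual variation, and negative values give Wolfe's away step [11]. The computation is also the one behind a standard fact on copositive forms [1,6]: at a zero in the nonnegative orthant, the partial derivatives are nonnegative and vanish on the support. Here the form is $\|\sum_ix_iu_i\|^2-\|\omega\|^2(\sum_ix_i)^2$ and the zero is $\alpha$.

**Remark 2.** For $n=1$, the step rule is that of Curry [3], and the proof of Theorem 2.2 adapts the classical uniform-continuity argument (see [10, §14.2]). Multiobjective convergence results for other step rules are given in [5] (Armijo steps) and [7] (Lipschitz gradients). The argument in [4] observes that a step taken from a nonstationary limit point would lower the criteria. It leaves unproved that the nearby iterates achieve a uniform decrease. The bound $\varepsilon r$ supplies this, without any appeal to continuity of the direction or of the step size.

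**Remark 3.** Besides $S_i=1$, the scalings proposed in [4, Eq. (10)] for strictly positive criteria are

$$S_i^k=\|\nabla J_i(Y^k)\|,\qquad J_i(Y^k),\qquad\frac{\|\nabla J_i(Y^k)\|^2}{J_i(Y^k)},\qquad\frac{\|\nabla J_i(Y^k)\|^2}{\max\big(J_i(Y^{k-1})-J_i(Y^k),\,\delta\big)},$$

with $\delta>0$. (If a gradient vanishes at an iterate, that iterate is Pareto-stationary and one stops.) Each of these factors has a finite positive limit along any subsequence of the kind considered in (H2). For the last one, note that $J_i(Y^k)$ is decreasing and positive, so its successive differences tend to $0$. Thus (H2) holds in every case.

**Remark 4.** Neither hypothesis can be removed from Theorem 2.2.

For (H1), take $n=1$, $S_1^k=1$, $J_1(x,y)=x+y^2$ and $Y^0=(0,\frac12)$. Then $h_k=1$ and $Y^k=(-k,(-1)^k/2)$, which has no accumulation point.

For (H2), work in $\mathbb R^2$ with $e=(1,0)$, and take

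$$J_1(Y)=1+\tfrac12\|Y+e\|^2,\quad J_2(Y)=1+\tfrac12\|Y-e\|^2,\quad Y^0=(0,\tfrac12),\quad S_1^k=2^{k+4},\quad S_2^k=1.$$

Hypothesis (H1) holds. Let $B$ be the closed disc of radius $\frac14$ about $Y^0$. On $B$, both gradients have positive second coordinate, so no point of $B$ is Pareto-stationary. Also $\|\nabla J_1\|\leqslant2$ and $(\nabla J_1,\nabla J_2)=\|Y\|^2-1<0$ on $B$.

Suppose $Y^k\in B$, and let $u_1,u_2$ be the scaled gradients there. Since $(u_2,u_1)<0$, inequality (1) excludes $\omega^k=u_1$, so $\alpha_2^k>0$. The equality obtained for such an index in the proof of Theorem 2.1 gives

$$\big(\nabla J_2(Y^k),d^k\big)=\|\omega^k\|\leqslant\|u_1\|\leqslant2^{-k-3}.$$

The function $s\mapsto J_2(Y^k-sd^k)$ has derivative $s-(\nabla J_2(Y^k),d^k)$, so the step has length at most $2^{-k-3}$. These bounds sum to $\frac14$. By induction the iteration is infinite and stays in $B$, and it converges to a point that is not Pareto-stationary.
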